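# A Short Proof of Linear Convergence for Riemannian Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian Pursuit (RP) recovers a low-rank matrix by raising the rank in steps of size $\rho$. Tan et al. (2014) showed that its objective decreases linearly under a restricted isometry condition. We derive their theorem by completing one square and applying the Eckart–Young theorem once. The argument gives a better rate and requires no accuracy of the inner solver. It yields the published rate whenever $\rho$ is at most twice the true rank, and also whenever $\rho$ is chosen by the recommended thresholding rule. Some restriction is necessary: for unrestricted $\rho$ the published rate is false, whereas ours still holds.

## 1. Introduction

Many problems in learning and signal processing ask for a low-rank matrix that explains a small number of linear measurements. This task is known as matrix recovery (MR).

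**Definition 1.** *Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^l$ be linear, let $\widehat X$ have rank $\widehat r\ge1$, and let $b=\mathcal A(\widehat X)+e$ for a noise vector $e$. MR estimates $\widehat X$ by minimizing*
$$f(X)=\tfrac12\|\mathcal A(X)-b\|^2$$
*over matrices of low rank.*

Nuclear-norm relaxations (Recht et al., 2010) are costly for large matrices, and fixed-rank Riemannian methods (Vandereycken, 2013) need the rank in advance. The RP method of Tan et al. (2014) addresses both difficulties by alternating rank increases with fixed-rank optimization. Their main result, Theorem 1, gives a linear rate until the objective approaches the noise level.

The search direction of RP has a tangent part and a normal part. The descent lemma of Tan et al. retains only the normal part. We retain both, and the convergence proof then becomes a few lines. This note makes three contributions:

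1) We bound $f(X)-f(\widehat X)$ by the squared length of the search direction, without assuming that $X$ is stationary in any sense.

2) We deduce the theorem of Tan et al., with a better contraction factor.

3) We settle the range of $\rho$, which the published statement leaves implicit.

## 2. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\mathcal A^*$ for the adjoint of $\mathcal A$. The singular values $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$ of a matrix $Z$ are extended by zeros, and $[Z]_s$ is an SVD of $Z$ truncated to $s$ terms. The only nontrivial outside result in the convergence proof is the theorem of Eckart & Young (1936):
$$\|Z-W\|^2\ge\sum_{i>s}\sigma_i(Z)^2\quad\text{whenever }\operatorname{rank}(W)\le s.\tag{1}$$

### 2.1. Matrix RIP Condition

The restricted isometry property (RIP) constant $\gamma_s$ is the least $\gamma\ge0$ for which
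$$(1-\gamma)\|Z\|^2\le\|\mathcal A(Z)\|^2\le(1+\gamma)\|Z\|^2\quad\text{whenever }\operatorname{rank}(Z)\le s.\tag{2}$$

### 2.2. Geometry of the Search Direction

Given $X$, let $P_U$ and $P_V$ be the orthogonal projectors onto its column and row spaces. Both are zero if $X=0$. The maps
$$P_X^\perp(Z)=(I-P_U)Z(I-P_V),\qquad P_X(Z)=Z-P_X^\perp(Z)$$
are the orthogonal projections onto the normal and tangent spaces of the fixed-rank manifold at $X$. Clearly,
$$P_X^\perp(X)=0,\qquad\operatorname{rank}P_X^\perp(Z)\le\operatorname{rank}Z.\tag{3}$$

The gradient, its normal part and the search direction of RP are
$$G=\mathcal A^*(\mathcal A(X)-b),\qquad Q=P_X^\perp(G),\qquad H(X)=P_X(G)+[Q]_\rho.$$
The column and row spaces of $[Q]_\rho$ lie in those of $Q$, so $[Q]_\rho$ is in the normal space. Hence
$$\|H(X)\|^2=\|P_X(G)\|^2+\sum_{i\le\rho}\sigma_i(Q)^2.\tag{4}$$

Our sign for $G$ follows Section 2.2 of Tan et al. Their pseudocode prints the opposite sign, under which $-H$ would point uphill. The value of (4) is the same for both signs.

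## 3. Convergence of Riemannian Pursuit

We recall the method in Algorithm 1. Its inner solver, a nonlinear Riemannian conjugate gradient method (NRCG), is described in Section 3.3. The stopping tolerances play no role below.

> **Algorithm 1** RP (Tan et al., 2014).
>
> Start from $X^0=0$. For $t=0,1,\dots$:
>
> 1. Compute $H^t=H(X^t)$.
> 2. Choose $\tau_{t+1}>0$ so that the warm start $Y=[X^t-\tau_{t+1}H^t]_{(t+1)\rho}$ satisfies
> $$f(Y)\le f(X^t)-\frac{\tau_{t+1}}2\|H^t\|^2.\tag{5}$$
> 3. Run NRCG from $Y$ at rank $(t+1)\rho$, and call its output $X^{t+1}$.

In particular, $\operatorname{rank}(X^t)\le t\rho$.

**Main Theoretical Results.** The first lemma says that the inner solver preserves the decrease (5).

**Lemma 1.** *The iterates of RP satisfy $f(X^{t+1})\le f(X^t)-\frac{\tau_{t+1}}2\|H^t\|^2$.*

The second lemma says that this decrease is large. Put $\theta=\min\{1,\rho/\widehat r\}$.

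**Lemma 2.** *Let $X$ be any matrix, and suppose that $\|\mathcal A(X-\widehat X)\|^2\ge\mu\|X-\widehat X\|^2$ for some $\mu>0$. Then*
$$\|H(X)\|^2\ge2\mu\theta\,\big(f(X)-f(\widehat X)\big).$$

Together they give linear convergence.

**Theorem 1.** *Let $\iota$ be a positive integer with $\gamma:=\gamma_{\widehat r+2\iota\rho}<\frac12$. Let $\zeta=\min\{\tau_1,\dots,\tau_\iota\}$ and $C>1$. If $0\le t<\iota$ and $f(X^t)\ge\frac C2\|e\|^2$, then for every $\rho\ge1$,*
$$f(X^{t+1})\le\nu_*f(X^t),\qquad\nu_*=1-\zeta\,\theta\,(1-\gamma)\Big(1-\frac1C\Big).\tag{6}$$
*In particular, for $\rho\le2\widehat r$,*
$$f(X^{t+1})\le\nu f(X^t),\qquad\nu=1-\frac{\rho\zeta}{2\widehat r}\cdot\frac{C(1-2\gamma)^2}{(\sqrt C+1)^2(1-\gamma)}\Big(1-\frac1{\sqrt C}\Big)^2.\tag{7}$$

The bound (7) is that of Tan et al., who state it without a condition on $\rho$. They select $\rho$ by the thresholding rule
$$\sigma_\rho(\mathcal A^*(b))\ge\eta\,\sigma_1(\mathcal A^*(b)),\tag{8}$$
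recommending $\eta\ge0.6$ and using $\eta\ge0.55$ in their experiments. The next two statements deal with the remaining range $\rho>2\widehat r$.

**Proposition 1.** *Under the hypotheses of Theorem 1, (7) also holds for $\rho>2\widehat r$ if $\rho$ satisfies (8) with $\eta\ge\frac12$.*

**Proposition 2.** *For every pair of integers $\rho>2\widehat r\ge2$, some run of RP satisfies the hypotheses of Theorem 1 and violates (7).*

### 3.1. Proof of the Linear Rate

*Proof of Lemma 2.* Let $D=X-\widehat X$. Since $f$ is quadratic, $f(\widehat X)=f(X)-\langle G,D\rangle+\frac12\|\mathcal A(D)\|^2$. Therefore
$$
\begin{aligned}
2\mu\big(f(X)-f(\widehat X)\big)
&\le2\mu\langle G,D\rangle-\mu^2\|D\|^2\\
&=\|G\|^2-\|G-\mu D\|^2\\
&\le\|G\|^2-\|Q+\mu P_X^\perp(\widehat X)\|^2\\
&\le\|P_X(G)\|^2+\sum_{i\le\widehat r}\sigma_i(Q)^2.
\end{aligned}\tag{9}
$$
The third line applies the projection $P_X^\perp$ to $G-\mu D$ and uses $P_X^\perp(X)=0$. The fourth uses $\|G\|^2=\|P_X(G)\|^2+\|Q\|^2$ and (1), since $P_X^\perp(\widehat X)$ has rank at most $\widehat r$ by (3).

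The singular values are nonincreasing, so $\theta\sum_{i\le\widehat r}\sigma_i(Q)^2\le\sum_{i\le\rho}\sigma_i(Q)^2$. Multiply (9) by $\theta\le1$ and compare with (4). ∎

*Proof of Theorem 1.* The matrix $X^t-\widehat X$ has rank at most $\widehat r+t\rho$, so Lemma 2 applies with $\mu=1-\gamma$. With Lemma 1, it gives
$$f(X^{t+1})\le f(X^t)-\tau_{t+1}\,\theta\mu\,\big(f(X^t)-f(\widehat X)\big).\tag{10}$$
Since $f(\widehat X)=\frac12\|e\|^2\le f(X^t)/C$ and $\tau_{t+1}\ge\zeta$, we obtain (6).

For (7), write
$$1-\nu=\zeta\cdot\frac\rho{2\widehat r}\cdot\frac{(1-2\gamma)^2}{1-\gamma}\cdot\frac{(\sqrt C-1)^2}{(\sqrt C+1)^2}.\tag{11}$$
If $\rho\le2\widehat r$, the three fractions are at most $\theta$, $1-\gamma$ and $(C-1)/C$, respectively. Thus $\nu_*\le\nu$. ∎

### 3.2. The Range of the Parameter ρ

Theorem 1 does not depend on this subsection. Both propositions come from examining the first step of RP.

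Put $S_j=\sum_{i\le j}\sigma_i(\mathcal A^*(b))^2$. At $X^0=0$ we have $Q=G=-\mathcal A^*(b)$ and $H^0=[G]_\rho$, so $\langle G,H^0\rangle=\|H^0\|^2=S_\rho$. The warm start is $-\tau H^0$. For $\tau=1/(1+\gamma)$, (2) gives
$$0\le f(-\tau H^0)=f(0)-\tau S_\rho+\frac{\tau^2}2\|\mathcal A(H^0)\|^2\le f(0)-\frac\tau2S_\rho.\tag{12}$$

*Proof of Proposition 1.* By Lemma 1, $f(0)\ge f(X^t)\ge Cf(\widehat X)$. If $f(0)=0$, all objective values vanish and (7) is trivial, so assume $f(0)>0$. Set
$$q=\frac\rho{\widehat r},\qquad x=1-\frac1C,\qquad\kappa=\frac{1+\gamma}{1-\gamma}<3.$$
From (9) at $X=0$, from (8), and from (12), respectively,
$$2(1-\gamma)xf(0)\le S_{\widehat r},\qquad S_\rho\ge S_{\widehat r}+\frac{\rho-\widehat r}4S_1\ge\frac{q+3}4S_{\widehat r},\qquad S_\rho\le2(1+\gamma)f(0).$$
Hence $(q+3)x\le4\kappa$. The three positive numbers $qx$, $6-2\kappa$, $6-2\kappa$ therefore have mean at most $4-x=3+1/C$.

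Now $\theta=1$ and $(1-2\gamma)/(1-\gamma)=(6-2\kappa)/4$. So (11) and the AM–GM inequality give
$$\frac{1-\nu}{1-\nu_*}=\frac{qx\,(6-2\kappa)^2}{32\,(1+C^{-1/2})^4}\le\frac{(3+1/C)^3}{32\,(1+C^{-1/2})^4}\le\frac{27}{32}.$$
Thus $\nu_*\le\nu$, and (6) implies (7). ∎

*Proof of Proposition 2.* Take $m=n\ge\rho$ and let $\mathcal A$ be vectorization, so that $\gamma=0$. Let $\widehat X=\operatorname{diag}(I_{\widehat r},0)$ and $e=\varepsilon\mathcal A(I_n)$ with $\varepsilon>0$. By (12), the step $\tau_1=1$ satisfies (5), and the warm start has rank exactly $\rho$.

The hypotheses hold with $\iota=1$, $t=0$ and $C=\|b\|^2/\|e\|^2$. As $\varepsilon\to0$, we have $C\to\infty$, and (11) gives $\nu\to1-\rho/(2\widehat r)<0$. For small $\varepsilon$, (7) would force $f(X^1)<0$. ∎

Full observation is not essential in this example. With $\tau_1=1/(1+\gamma)$, the factor $\nu$ is negative for any operator with sufficiently small $\gamma$, once the noise is small enough.

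### 3.3. Monotonicity of the Inner Solver

It remains to check that NRCG never increases $f$. This is a standard property of the Fletcher–Reeves method (Al-Baali, 1985; Sato & Iwai, 2015), and we include the argument for completeness.

NRCG starts at $Y_1=Y$. Let $E_k$ be the Riemannian gradient at $Y_k$, and let $\mathcal T_k$ be the vector transport from $Y_k$ to $Y_{k+1}$. The search directions are
$$Z_1=-E_1,\qquad Z_{k+1}=-E_{k+1}+\frac{\|E_{k+1}\|^2}{\|E_k\|^2}\mathcal T_k(Z_k).$$
The point $Y_{k+1}$ is the rank-$(t+1)\rho$ truncation of $Y_k+\alpha_kZ_k$. The step $\alpha_k>0$ satisfies the strong Wolfe conditions
$$f(Y_{k+1})\le f(Y_k)+c_1\alpha_k\langle E_k,Z_k\rangle,\qquad|\langle E_{k+1},\mathcal T_k(Z_k)\rangle|\le c_2|\langle E_k,Z_k\rangle|,$$
where $0<c_1<c_2<\frac12$. The iteration stops at the latest when $E_k=0$.

*Proof of Lemma 1.* Let $a_k=\langle E_k,Z_k\rangle/\|E_k\|^2$. Then $a_1=-1$, and the second Wolfe condition gives $|a_{k+1}+1|\le c_2|a_k|$. By induction, $-2<a_k<0$. The first Wolfe condition now gives $f(Y_{k+1})\le f(Y_k)$. Hence $f(X^{t+1})\le f(Y)$, and (5) finishes the proof. ∎

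### 3.4. Advantages of the Argument

First, the proof of Theorem 1 uses the RIP once, as a lower bound on the single matrix $X^t-\widehat X$. It needs no near-orthogonality estimate. Consequently, (6) remains true with $\gamma$ replaced by $\gamma_{\widehat r+t\rho}$, provided only that this constant is below $1$.

Second, the noise enters only through the value $f(\widehat X)$. No cross terms between signal and noise need to be estimated.

Finally, the inner solver may stop after any number of steps, including none. Whatever tangent gradient it leaves behind appears identically in (4) and (9), so it never has to be bounded.

## 4. Related Studies

The algorithm and the rate (7) are due to Tan et al. (2014). The proof in their supplementary file is the only earlier proof of this theorem known to us. We have not compared it with ours line by line, and our comments on their analysis refer to their main text.

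The individual ingredients of our proof are known. Combining sufficient decrease with a gradient-dominance inequality goes back to Polyak (1963); see also Karimi et al. (2016). Jain et al. (2010) complete a square and then use best low-rank approximation in their analysis of singular value projection. Schneider & Uschmajew (2015) identify directions of the form $H(X)$ as projections of the gradient onto a tangent cone of the bounded-rank matrices, and compare their length with that of the full gradient. Uschmajew & Vandereycken (2015) study rank increases from this viewpoint at stationary points of the fixed-rank problem; see Remark 1 of Gao & Absil (2022).

The closest analogues of (10) concern greedy methods under restricted strong convexity. Shalev-Shwartz et al. (2010) treat sparse vectors. Khanna et al. (2017) and Axiotis & Sviridenko (2021) prove linear rates for the GECO algorithm of Shalev-Shwartz et al. (2011). These two matrix analyses concern rank-one steps followed by exact refitting, and they orthogonalize or decompose the optimal solution relative to the current one. They do not cover RP, whose subproblems are solved inexactly. In (9), one projection takes the place of the decomposition, and the tangent term takes the place of exact refitting.

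## 5. Examples

In the following examples $\mathcal A$ is vectorization, so $\gamma=0$ and $\mu=1$.

**The bound (10) is attained.** Let $e=0$, $\widehat X=\operatorname{diag}(I_{\widehat r},0)$, $\rho\le\widehat r$ and $\tau_1=1$. By (1), the warm start is already optimal at rank $\rho$. Thus $f(X^1)=(1-\rho/\widehat r)f(X^0)$, which is equality in (10).

**The tangent part is needed in Lemma 2.** Let $e=0$ and $X=2\widehat X$. Then $Q=0$, although $f(X)>f(\widehat X)$. An argument based on $[Q]_\rho$ alone must therefore use further information about the iterate.

**A numerical failure of (7).** Let $\widehat X=\operatorname{diag}(12,0,0,0)$, $e=\mathcal A(\operatorname{diag}(0,1,1,1))$, $\rho=4$, $\iota=1$ and $\tau_1=1$. Then $f(X^0)=\frac{49}2\|e\|^2$, and $C=49$ gives the impossible factor $\nu=-\frac18$. The valid factor is $\nu_*=\frac1{49}$.

## 6. Conclusion

The linear convergence of RP follows from its line-search condition and the four-line estimate (9). The resulting rate holds for every rank increment and every inner tolerance. It implies the published rate for all $\rho\le2\widehat r$ and for all $\rho$ selected by the thresholding rule with $\eta\ge\frac12$. Without that rule, the limit $2\widehat r$ cannot be raised.
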